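# Confounding Depth Determines the Cost of Disentangling Interventions from Aggregate Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinha et al. (2019) showed that a mixture of single-node interventions on a known causal Bayesian network is determined by its one-dimensional marginals, provided each node has a category to which it is never set. We ask how much accuracy is lost by seeing only marginals, and how the loss depends on the graph.

The answer is governed by one integer, the *confounding depth* $h$ of the graph. Suppose every category has probability at least $q$. On every graph with an edge, the worst-case error from the marginal counts of $N$ samples has order $\min\{1,q^{-h}/\sqrt N\}$ as $q\to0$, with constants depending only on the graph. The same samples before aggregation give error $O(n/(q\sqrt N))$ on every graph with $n$ nodes. Aggregation can cost a factor exponential in $n$, even at in-degree two and constant $q$.

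Binary networks behave differently. When all their marginals are uniform, the worst amplification of errors is $\Theta(\varphi^n)$, where $\varphi$ is the golden ratio.

## 1 Introduction

### 1.1 Motivation

An analyst sees that several metrics have moved and wants to know what share of the traffic each intervention touched. The reports list totals for each variable separately. Sinha et al. (2019) model the traffic as a mixture of interventions and prove that exact marginals determine the shares.

Reports are computed from finitely many records, so the marginals are never exact. For this case Sinha et al. propose an optimization method without an error guarantee. In their large-sample experiments it does about as well as a likelihood method that reads whole records. This raises the question of whether the records are ever needed.

**Research problem.** Given a causal graph, how accurate must the marginals be, and how many records must be aggregated, to recover the mixing proportions?

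**Caveat and assumptions.** One intervention can cancel the trace that another leaves in a marginal, and a third can cancel the trace of the second. Example 1 shows that this can hide a mixture almost completely. We keep the exclusion assumption of Sinha et al., and we add a lower bound $q$ on the probability of each category.

### 1.2 Our contributions

- We define the confounding depth $h$ of a directed acyclic graph (DAG). It is computable in polynomial time.
- We prove that $h$ is the exact exponent of $1/q$ in both the condition number and the minimax error, for every DAG with an edge (Theorem 1). The upper bound is attained by an efficient algorithm. The lower bound holds for all estimators.
- We obtain an exponential separation between aggregated and raw samples (Proposition 1 and Corollary 1).
- For binary networks, we show that the condition number grows with base $2-2^{-\Theta(1/q)}$, and with base exactly $\varphi$ at $q=1/2$ (Theorem 2).

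### 1.3 Relevant prior work

The closest work is Sinha et al. (2019). The model and its identifiability are theirs, and our algorithm is their node-by-node procedure in closed form. Kumar and Sinha (2021) extend identifiability to multi-node interventions using the joint distribution, and treat finite samples by simulation. Kumar, Shiragur and Uhler (2024) give sample bounds for linear Gaussian models from raw samples. None of these bounds the error of recovery from estimated one-dimensional marginals.

Schulman and Srivastava (2016) and Gordon et al. (2021) study condition numbers for a different task, computing causal effects under hidden confounding. The former show that this task can be extremely ill-conditioned. Our networks are fully observed and exactly known, and the instability comes from aggregation.

Several of our tools come from elsewhere.

- The decomposition in Lemma 2 resembles the "supergates" used for reconvergent paths in circuit testing (Seth, Pan and Agrawal 1985).
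- Lemma 4 combines Lindeberg's replacement method with Bernoulli-part extraction (Davis and McDonald 1995). We apply it through Le Cam's two-point method.
- Section 4 uses the inequality behind the bounds of Manski (1990).

Fibonacci numbers are also known to be extremal for inverses of triangular 0–1 matrices (Farber and Berman 2015). Our matrices need not be of that form, and we do not use that result.

### 1.4 Preliminaries

Let $G$ be a DAG on $[n]$, numbered in topological order. Write $\mathrm{An}(w)$ for the ancestors of $w$, including $w$. A *network* $\mathcal M$ on $G$ gives each node a finite set $C_w$ of at least two categories and a table $K_w(\cdot\mid x_{\mathrm{pa}(w)})$. A table may ignore some parents.

The product of the tables is the distribution $P$. Replacing $K_v$ by the point mass $\delta_a$ gives the interventional distribution $P_{v,a}$. For a measure $Q$, let $Q[w]$ be the marginal vector of $X_w$, and put $p_w=P[w]$.

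**Definition 1 (Mixture).** A *weight vector* $\pi=(\pi_v)_{v\in[n]}$ consists of vectors $\pi_v\in\mathbb R_{\ge0}^{C_v}$, each with at least one zero entry. Put
$$P_\pi=P+\sum_{v,a}\pi_v(a)(P_{v,a}-P).$$
If $\|\pi\|_1\le1$, we call $\pi$ a *mixture*.

The zero entries are the exclusion assumption. Their positions are unknown.

For $x\in\mathbb R^{C_v}$, define $T_{vw}x=\sum_a x(a)(P_{v,a}[w]-p_w)$. Interventions do not affect non-descendants, so
$$P_\pi[w]-p_w=\sum_{v\in\mathrm{An}(w)}T_{vw}\pi_v. \tag{1}$$
Note that $T_{ww}x=x-(\sum_a x(a))p_w$ and $\|T_{vw}x\|_\infty\le\|x\|_1$.

### 1.5 Organization of the paper

Section 2 states the problem and the main theorem, and proves the upper bound. Section 3 proves the lower bound. Section 4 treats binary networks, Section 5 gives examples, and Section 6 concludes. The lemmas are proved in the appendices.

## 2 Problem statement, confounding depth and recovery algorithm

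Measure the visible difference between two weight vectors by
$$d(\pi,\pi')=\max_w\tfrac12\|P_\pi[w]-P_{\pi'}[w]\|_1.$$

**Problem 1.** Determine the worst case of the following two quantities over networks $\mathcal M$ on $G$ with $p_w(a)\ge q$ for all $w,a$.

1. The *condition number* $\kappa(\mathcal M)=\sup\|\pi-\pi'\|_1/d(\pi,\pi')$, taken over distinct mixtures.
2. The *minimax error* $R_N(\mathcal M)=\inf_{\hat\pi}\sup_\pi\mathbb E\|\hat\pi-\pi\|_1$. Here $N$ independent samples are drawn from a mixture $P_\pi$. The estimator knows $\mathcal M$, but sees only how often each node took each category.

### 2.1 Stability issues

Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers.

**Example 1.** Let $X_1$ be a fair bit and $X_2=1-X_1$. Let $X_3=1$ exactly when $(X_1,X_2)=(1,0)$. For $j\ge4$, let $X_j=1$ exactly when the three preceding bits are $0,1,0$. The sequence alternates, so every marginal is uniform.

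Now set $X_i=1$ for some $i\ge2$. Half the time nothing changes. Otherwise two consecutive ones appear, and all later bits are $0$. The intervention therefore raises $P(X_i=1)$ by $1/2$. It lowers $P(X_j=1)$ by $1/2$ when $j-i$ is positive and odd, and it changes no other marginal.

Give these interventions the weights $x_2=1$ and $x_j=\sum_{2\le i<j,\ j-i\text{ odd}}x_i$. Then all changes cancel except the one at $X_2$. The recursion gives $x_j=F_{j-2}$ for $j\ge3$, so the total weight is $F_n$.

Divide the weights by $F_n$. In the resulting mixture *every record is intervened on*. Yet one marginal moves by $1/(2F_n)$ and the others do not move at all. For $n=37$ the movement is about $2\times10^{-8}$.

### 2.2 The graph parameter that controls stability

**Definition 2 (Confounding depth).** Write $v\prec w$ if, for some node $u$, there are two directed paths from $u$ to $w$ that share only their endpoints, and $v$ is an interior node of one of them. The *confounding depth* $h(G)$ is the largest number of nodes in a chain $v_1\prec v_2\prec\dots\prec v_h$. A single node counts as a chain.

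Thus $v\prec w$ means that there is a causal path from $v$ to $w$ and a separate back-door path through a common cause. Write $\prec^*$ for the transitive closure of $\prec$.

**Theorem 1 (Cost of aggregation).** Let $G$ have $n$ nodes, at least one edge, and confounding depth $h$.

1. Every network on $G$ whose marginal probabilities are all at least $q$ satisfies
$$\kappa(\mathcal M)\le n\Big(\frac{3n}{hq}\Big)^h,\qquad R_N(\mathcal M)\le\min\Big\{1,\ \frac n{\sqrt N}\Big(\frac{3n}{hq}\Big)^h\Big\}.$$
2. For each $q\le1/(32n2^h)$, some network on $G$ has all table entries at least $q$ and satisfies, for all $N\ge1$,
$$\kappa(\mathcal M)\ge(16n2^hq)^{-h},\qquad R_N(\mathcal M)\ge c_G\min\Big\{1,\frac{q^{-h}}{\sqrt N}\Big\}.$$
The constant $c_G>0$ depends only on $G$.

A lower bound on table entries implies the same bound on marginals. So for small $q$, the worst condition number is $\Theta_G(q^{-h})$. Reaching a small error $\varepsilon$ takes $\Theta_G(q^{-2h}\varepsilon^{-2})$ aggregated samples.

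### 2.3 Recovery algorithm and proof of part 1

We first solve the problem at one node.

**Lemma 1.** Suppose all entries of $p_w$ are at least $q$.

1. For $y\in\mathbb R^{C_w}$ with zero sum, put
$$\Phi_w(y)=y-p_w\min_a\frac{y(a)}{p_w(a)}.$$
This vector is nonnegative, has a zero entry, and satisfies $T_{ww}\Phi_w(y)=y$.
2. If $x,x'$ are nonnegative and each has a zero entry, then $\|x-x'\|_1\le\frac2q\|T_{ww}(x-x')\|_\infty$.

Given estimated marginals $\hat p_w$, the algorithm computes, for $w=1,\dots,n$,
$$\hat\pi_w=\Phi_w\Big(\hat p_w-p_w-\sum_{v<w}T_{vw}\hat\pi_v\Big). \tag{2}$$
It needs only the marginals of $P$ and of the $P_{v,a}$, and it takes $O((\sum_w|C_w|)^2)$ arithmetic operations. By Lemma 1 and (1), its output is always a weight vector with $P_{\hat\pi}[w]=\hat p_w$ for all $w$. The total weight may exceed one, which does not affect the analysis.

Applying Lemma 1 directly would lose a factor $2/q$ at every node of a directed path. We now show that many of these losses cancel.

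Call a proper ancestor $g$ of $w$ a *gate* of $w$ if every directed path from $\mathrm{An}(g)$ to $w$ contains $g$. Let $\Gamma(w)$ be the set of gates of $w$ for which $\mathrm{An}(g)$ is maximal under inclusion.

**Lemma 2.** The sets $\mathrm{An}(g)$ for $g\in\Gamma(w)$, together with $\{v:v\prec^*w\}$, partition the proper ancestors of $w$.

Gates are found by reachability tests. Hence $\prec^*$ and $h(G)$ are computable in polynomial time.

**Lemma 3.** If $g$ is a gate of $w$ and $v\in\mathrm{An}(g)$, then $T_{vw}x=\sum_b(T_{vg}x)(b)\,P_{g,b}[w]$ for all $x$.

**Proof of Theorem 1, part 1.** Take any two weight vectors $\pi,\pi'$. Put $\beta=\pi'-\pi$ and $\Delta_w=P_{\pi'}[w]-P_\pi[w]$, and define
$$\xi_w=\Delta_w-\sum_{g\in\Gamma(w)}\sum_b\Delta_g(b)\,P_{g,b}[w].$$
By Lemma 3 and equation (1) at $g$, the inner sum equals $\sum_{v\in\mathrm{An}(g)}T_{vw}\beta_v$. Lemma 2 and equation (1) at $w$ then give
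$$T_{ww}\beta_w=\xi_w-\sum_{v\prec^*w}T_{vw}\beta_v.$$
By Lemma 1,
$$\|\beta_w\|_1\le\frac2q\Big(\|\xi_w\|_\infty+\sum_{v\prec^*w}\|\beta_v\|_1\Big).$$
Unrolling this recursion and summing over $w$ yields
$$\|\beta\|_1\le\sum_{r\ge1}\ \sum_{v_1\prec^*\dots\prec^*v_r}(2/q)^r\,\|\xi_{v_1}\|_\infty. \tag{3}$$

Let the *level* of a node be the number of nodes in the longest chain ending there. Let $n_i$ be the number of nodes at level $i$. Each sequence in (3) meets each level at most once. So the coefficients in (3) sum to at most
$$\prod_{i=1}^h\Big(1+\frac{2n_i}q\Big)\le\Big(1+\frac{2n}{hq}\Big)^h\le\Big(\frac{3n}{hq}\Big)^h.$$

Each $\Delta_v$ has zero sum, so its inner product with a $[0,1]$-valued vector is at most $d(\pi,\pi')$ in absolute value. Each coordinate of $\xi_w$ is a signed sum of at most $n$ such products. Hence $\|\xi_w\|_\infty\le n\,d(\pi,\pi')$, which proves the bound on $\kappa$.

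For the bound on $R_N$, let $\pi'$ be the output of (2) on the empirical marginals. Then $\xi_w$ is the centered average of $N$ independent copies of
$$\delta_{X_w}-\sum_{g\in\Gamma(w)}P_{g,X_g}[w].$$
This vector has Euclidean norm at most $n$, so $\mathbb E\|\xi_w\|_\infty\le n/\sqrt N$. Now take expectations in (3). Finally, the estimator $\hat\pi=0$ has error at most $1$. ∎

For comparison, raw records remove the dependence on $h$.

**Proposition 1.** If all marginal probabilities are at least $q$, then $N$ unaggregated samples give expected error at most $3n/(q\sqrt N)$.

**Proof.** The residual $\delta_{X_w}-K_w(\cdot\mid X_{\mathrm{pa}(w)})$ has mean $\delta_a-p_w$ under $P_{w,a}$. It has mean zero under $P$ and under interventions at other nodes. Its mean under $P_\pi$ is therefore $T_{ww}\pi_w$, and its Euclidean norm is at most $\sqrt2$. Apply $\Phi_w$ to its sample average. By Lemma 1, the expected error at $w$ is at most $2\sqrt2/(q\sqrt N)$. ∎

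## 3 A matching lower bound on every graph

We prove part 2 of Theorem 1. Each node of a chain gets a rare flag that detects interventions on the preceding node. An intervention that keeps this flag down can restore its frequency. Because the flag is rare, that intervention must be about $1/q$ times heavier than the one it hides.

### 3.1 The network

Fix a chain $v_1\prec\dots\prec v_h$ and a parent $z$ of $v_1$. If $h\ge2$, such a parent exists. If $h=1$, let $z\to v_1$ be any edge. For $i<h$, fix paths $A_i,B_i$ from a node $u_i$ to $v_{i+1}$ as in Definition 2, with $v_i$ interior to $A_i$. Paths for different $i$ may overlap arbitrarily.

A category is a tuple of binary coordinates. Each node of $(A_i\cup B_i)\setminus\{v_{i+1}\}$ carries *bit $i$*. Each of $z,v_1,\dots,v_h$ carries a *flag*. Nodes that carry nothing are independent fair coins. The *noiseless rules* are as follows.

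- Bit $i$ is a fresh fair coin at $u_i$, and is copied along $A_i$ and along $B_i$.
- The flag of $z$ is $0$.
- Node $v_1$ is *triggered* if the flag of $z$ is $1$.
- Node $v_{i+1}$ is *triggered* if its predecessors on $A_i$ and $B_i$ disagree on bit $i$.
- The flag of $v_j$ is a fresh fair coin if $v_j$ is triggered, and is $0$ otherwise.

Let $k$ bound the number of categories per node, and let $\ell\ge2$ bound the number of nodes in each $A_i\cup B_i$. We can always take $k=2^h$ and $\ell=n$. Assume $q\le1/(32\ell k)$ and put $\theta=kq$.

In the actual network, each node is independently *noisy* with probability $\theta$. A noisy node takes a uniform category, and every other node follows its noiseless rule. All table entries are then at least $q$.

### 3.2 A nearly invisible mixture

Let $Q_i$ be the average of $P_{v_i,a}$ over the categories $a$ with flag $0$.

Flipping bit $j$ at all nodes that carry it preserves every table. It therefore preserves $P$ and every $Q_i$. Under each of these distributions, the bits at any one node are consequently uniform and independent of that node's flag. Also, $Q_i$ does not affect $z$. So the marginals of $Q_i$ differ from those of $P$ only through the probabilities of the events
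$$E_j=\{\text{the flag of }v_j\text{ is }1\}.$$

Put $f_j=P(E_j)$. The event $E_1$ requires noise at $z$ or $v_1$, and $E_{i+1}$ requires noise on $A_i\cup B_i$. Hence $0<f_j\le\ell\theta$.

Under $Q_i$, suppose no other node of $A_i\cup B_i$ is noisy. Then the two predecessors of $v_{i+1}$ hold independent fair values of bit $i$, one from $v_i$ and one from $u_i$. Hence
$$Q_i(E_{i+1})\ge(1-\ell\theta)/4\ge1/8.$$

Give $Q_i$ weight $x_i$, and write $s_j=x_1+\dots+x_j$. Since $Q_j(E_j)=0$, and $Q_i(E_j)=f_j$ for $i>j$, the probability of $E_j$ changes by
$$\sum_{i<j}x_iQ_i(E_j)-f_js_j.$$
Set $x_1=1$, and choose $x_2,\dots,x_h$ in turn to make this change zero for each $j\ge2$.

We claim that $x_j\ge s_j/2>0$ for all $j$. This holds for $j=1$. If it holds for all indices below $j$, then
$$s_j\ge\frac{x_{j-1}}{8\ell\theta}\ge\frac{s_{j-1}}{16\ell\theta}\ge2s_{j-1},$$
so it holds for $j$. This also shows $s_h\ge(16\ell\theta)^{-(h-1)}$.

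Let $\beta$ give $Q_i$ weight $x_i/s_h$. It is a mixture, since it never uses a flagged category. Only the marginal of $v_1$ moves, and
$$\|\beta\|_1=1,\qquad d(\beta,0)=f_1/s_h\le(16\ell kq)^h. \tag{4}$$
This proves the lower bound on $\kappa$.

### 3.3 From close marginals to close reports

Equation (4) compares expected counts. An estimator could also use the joint fluctuations of the counts, which depend on more than the marginals. We show that this does not change the rate.

Encode a configuration $x$ as $e(x)=\sum_we_{w,x_w}$, where the $e_{w,a}$ are standard basis vectors. Identify a distribution $Q$ with its image under $e$. The counts from $N$ samples then have law $Q^{*N}$, the $N$-fold convolution.

Fix two distributions $Q,Q'$. For an integer vector $t$, put $\nabla_t=\delta_t-\delta_0$ and
$$\sigma(t)=\sup\sqrt{m+1}\,\|\nabla_t*\nu\|_1.$$
The supremum is over $m\ge0$ and all convolutions $\nu$ of $m$ factors, each equal to $Q$ or $Q'$.

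**Lemma 4.**

1. $\sigma(-t)=\sigma(t)$ and $\sigma(s+t)\le\sigma(s)+\sigma(t)$.
2. If $Q,Q'\ge\gamma\,\rho*\frac{\delta_0+\delta_t}2$ for a probability measure $\rho$ and some $\gamma>0$, then $\sigma(t)\le2/\sqrt\gamma$.
3. If $\sigma(e_{w,a}-e_{w,b})\le L$ for all $w,a,b$, then
$$\|Q^{*N}-Q'^{*N}\|_1\le L\sqrt N\sum_w\|Q[w]-Q'[w]\|_1+L^2n^2\|Q-Q'\|_1.$$

To make $L$ independent of $q$, we add a background mixture $\pi^0$ with weight $1/(2n)$ at each node:

- at $v_i$, the weight is uniform on the unflagged categories;
- at $z$, it is uniform on the flagged categories;
- at any other node, it sits on one fixed category.

For $0\le\varepsilon\le1/4$, the vector $\pi^0+\varepsilon\beta$ is a mixture.

**Lemma 5.** For $Q=P_{\pi^0}$ and $Q'=P_{\pi^0+\varepsilon\beta}$ with $0\le\varepsilon\le1/4$, the hypothesis of Lemma 4(3) holds with some $L\ge1$ that depends only on $G$.

By (4) and Lemma 4, the two laws of the counts are at $\ell_1$ distance at most
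$$2\varepsilon\big(L\sqrt N(16\ell kq)^h+L^2n^2\big).$$
Choose
$$\varepsilon=\frac14\min\Big\{\frac1{L^2n^2},\ \frac{(16\ell kq)^{-h}}{L\sqrt N}\Big\}. \tag{5}$$
The distance is then at most $1$, so the two laws share mass at least $1/2$. The two mixtures are $\varepsilon$ apart. By the triangle inequality, the expected errors of any estimator at these two mixtures sum to at least $\varepsilon/2$. Hence $R_N(\mathcal M)\ge\varepsilon/4$, which completes the proof of Theorem 1. ∎

## 4 Binary networks

The construction above uses more than two categories per node. With only two, the factors $1/q$ do not accumulate. Let $\kappa_n(q)$ be the supremum of $\kappa$ over all binary networks with $n$ nodes and marginal probabilities at least $q$, where $0<q\le1/2$. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 2.**

1. For $n\ge2$, we have $2F_n\le\kappa_n(1/2)\le5\varphi^n$.
2. For all $q$, we have $\kappa_n(q)\le2^n/q$ and $\limsup_n\kappa_n(q)^{1/n}=2-2^{-\Theta(1/q)}$.

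**Proof.** Take two mixtures, and put $\beta=\pi'-\pi$ and $\eta=d(\pi,\pi')$. By exclusion, the entries of $\beta_j$ are neither both positive nor both negative. Relabel the categories so that $\beta_j(1)\ge0\ge\beta_j(0)$ for every $j$. Put
$$c_j^0=\beta_j(1)p_j(0),\qquad c_j^1=|\beta_j(0)|p_j(1),\qquad c_j=c_j^0+c_j^1.$$
Then $c_j=(T_{jj}\beta_j)(1)$ and $c_j\ge q\|\beta_j\|_1$.

Whenever $x_i=a$, the factorization gives $P_{i,a}(x)\ge P(x)$. Therefore
$$P_{i,a}(X_j=a)-P(X_j=a)\ge-P(X_i\ne a,\,X_j=a).$$
Substituting this into (1) gives
$$c_j\le\eta+\sum_{i<j}\ \sum_{a\in\{0,1\}}c_i^a\,P(X_j\ne a\mid X_i=a). \tag{6}$$

*Part 1.* The lower bound is Example 1. For the upper bound, put $b_j=\|\beta_j\|_1=2c_j$ and define the random variables
$$S_j=\sum_{i\le j}b_i\mathbf 1[X_i=0].$$
Uniform marginals give $P(X_i=0,X_j=1)=P(X_i=1,X_j=0)$. So (6) reads
$$b_j\le2\eta+\mathbb E[S_{j-1}\mid X_j=1].$$

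On $L^2(P)$, define $U_jf=f+\mathbb E[f\mid X_j=1]\,\mathbf 1[X_j=0]$. On functions of $X_j$, this operator has matrix $\begin{pmatrix}1&1\\0&1\end{pmatrix}$ in the orthonormal basis $\sqrt2\,\mathbf 1[X_j=0],\ \sqrt2\,\mathbf 1[X_j=1]$. On their orthogonal complement it is the identity. Its norm is therefore $\varphi$.

Pointwise, $0\le S_j\le U_jS_{j-1}+2\eta\,\mathbf 1[X_j=0]$. Hence
$$\|S_j\|_2\le\varphi\|S_{j-1}\|_2+\sqrt2\,\eta.$$
Summing the geometric series gives $\|\beta\|_1=2\,\mathbb ES_n\le2\sqrt2\,\varphi^{n+1}\eta\le5\varphi^n\eta$.

*Part 2, upper bounds.* Choose $a_i$ with $c_i^{a_i}\ge c_i/2$, and put $\omega_{ij}=1-\frac12P(X_i=X_j=a_i)$. Then (6) gives $c_j\le\eta+\sum_{i<j}\omega_{ij}c_i$. Unrolling,
$$q\|\beta\|_1\le\eta\sum_{I\subseteq[n]}\ \prod_{i<j\text{ consecutive in }I}\omega_{ij}\le2^n\eta. \tag{7}$$

Let $m=\lceil2/q\rceil$, and take $\lfloor n/(2m)\rfloor$ disjoint blocks of $2m$ consecutive nodes. In each block, some $m$ nodes have the same value $a_i=a$. Their events $\{X_i=a\}$ have probabilities summing to at least $2$. By Bonferroni's inequality, two of these events intersect in probability at least $2/m^2$. That pair has $\omega_{ij}\le1-m^{-2}$.

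In a uniformly random set $I$, this pair is consecutive with probability at least $4^{-m}$, independently across blocks. So the sum in (7) is at most $2^n(1-4^{-m}m^{-2})^{\lfloor n/(2m)\rfloor}$. The base of growth is therefore at most $2-4^{-m}m^{-3}$.

*Part 2, lower bound.* Choose $k=2^r$ with $1/(2q)<k\le1/q$. Let $r$ fair root bits encode a uniform residue $U$ modulo $k$. Call the remaining nodes $Y_1,Y_2,\dots$. Let $Y_j=1$ exactly when $U\not\equiv j$ and every earlier $Y_i$ equals $\mathbf 1[U\not\equiv i]$. Then $P(Y_j=0)=1/k$.

Setting $Y_i=1$ lowers $P(Y_i=0)$ by $1/k$. For $j>i$, it raises $P(Y_j=0)$ by $1/k$ if $j\not\equiv i$, and leaves it unchanged otherwise. So the weights $x_1=1$ and $x_j=\sum_{i<j,\ i\not\equiv j}x_i$ move only the marginal of $Y_1$, by $1/k$.

Let $s_j=x_1+\dots+x_j$. For $j\ge2$, the recursion says $\sum_{i\le j,\ i\equiv j}x_i=s_{j-1}$. Summing over residue classes gives $s_j=s_{j-1}+\dots+s_{j-k}$ for $j>k$. Thus $s_j$ grows like $\lambda^j$, where $\lambda\ge\varphi$ solves $\lambda^k=\lambda^{k-1}+\dots+1$. This equation gives $\lambda=2-\lambda^{-k}\ge2-\varphi^{-k}$. Normalizing the weights shows $\kappa_n(q)\ge k\,s_{n-r}$, as required. ∎

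## 5 Examples

### 5.1 Graphs of depth one

We have $h(G)=1$ exactly when no two nodes are joined by two different directed paths. This includes all polytrees, however deep. By Theorem 1, these are the only graphs on which marginal counts always achieve the rate $O_G(1/(q\sqrt N))$ of Proposition 1.

### 5.2 Second-order Markov chains

Let $n\ge3$, and let $G$ have the edges $j\to j+1$ and $j\to j+2$. Then $2\prec3\prec\dots\prec n$, and $h=n-1$.

**Corollary 1.** Some network on this graph has at most $8$ categories per node, all table entries at least $1/768$, and
$$R_N(\mathcal M)\ge c\min\{n^{-2},\,2^n/\sqrt N\}$$
for an absolute constant $c>0$. Error below $c/n^2$ therefore takes at least $4^n$ aggregated samples, while $O(n^6)$ raw samples suffice.

**Proof.** Use Section 3 with $z=1$, $u_i=i$ and $v_i=i+1$. Each node carries at most two bits and a flag, so we may take $k=8$ and $\ell=3$. With $q=1/768$ we get $16\ell kq=1/2$.

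Changing one coordinate changes at most three factors of $P$. So every category of $X_w$ has conditional probability at least $q^3/8$ given all other nodes.

Compare $Q=P$ with $Q'=P_{\varepsilon\beta}$ for $\varepsilon\le1/4$. Both are at least $P/2$. Lemma 4(2) applies to $t=e_{w,a}-e_{w,b}$, for $a\ne b$, with $\gamma=q^3/8$. Here $\rho$ is the law of a sample from $P$ whose coordinate $w$ is overwritten by $b$. So $L$ is an absolute constant, and the argument at (5) gives the bound. The claim about raw samples is Proposition 1. ∎

### 5.3 The ALARM graph

Sinha et al. test their method on the ALARM network (Beinlich et al. 1989). Its graph contains the chain

VENTLUNG ≺ VENTALV ≺ SAO2 ≺ CATECHOL ≺ BP.

The four common causes are INTUBATION, INTUBATION, VENTALV and TPR. Disjoint directed paths reconverge at only two other nodes, EXPCO2 and MINVOL. Like BP, these have no children, so a chain contains at most one of the three. Hence $h=5$.

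On this graph the worst-case sample size grows as $q^{-10}$ for marginal counts, and at most as $q^{-2}$ for raw records. This is a worst case over tables and category sets, so it does not contradict good performance on ALARM's own tables.

## 6 Conclusion and future work

Marginals identify a mixture of single-node interventions on every graph, but the statistical cost of using them varies widely. Its exponent is the confounding depth, which can be read from the graph before any data are collected.

Two questions remain open. Our general lower bound uses up to $2^h$ categories per node, and we do not know the exponent on every graph when only three or four are allowed. For binary networks, we do not know the exact base of growth when $q<1/2$.

## Appendix A: Proofs from Section 2

**Proof of Lemma 1.** The vector $\Phi_w(y)$ is nonnegative and vanishes where the minimum is attained. Since $T_{ww}p_w=0$ and $T_{ww}y=y$, part 1 follows.

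For part 2, put $r(a)=(x(a)-x'(a))/p_w(a)$. This function is nonpositive where $x$ vanishes and nonnegative where $x'$ vanishes. Hence
$$\|x-x'\|_1=\sum_ap_w(a)|r(a)|\le\max r-\min r.$$
The function $r$ differs by a constant from $a\mapsto(T_{ww}(x-x'))(a)/p_w(a)$. So the right side is at most $\frac2q\|T_{ww}(x-x')\|_\infty$. ∎

**Proof of Lemma 2.** Suppose two gates of $w$ have a common ancestor. A path from that ancestor to $w$ contains both gates, so one is an ancestor of the other. The sets $\mathrm{An}(g)$ for $g\in\Gamma(w)$ are therefore disjoint, and they cover the ancestors of all gates of $w$.

Next let $g$ be a gate, let $v\in\mathrm{An}(g)$, and suppose $v\prec y$ with $y\in\mathrm{An}(w)$. The two witnessing paths start at a proper ancestor of $g$. Extend both by the same path from $y$ to $w$. Both extensions contain $g$, so $g$ lies on the common part from $y$ onward. Thus $y\in\mathrm{An}(g)$. Since $w\notin\mathrm{An}(g)$, no node of $\mathrm{An}(g)$ satisfies $v\prec^*w$.

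It remains to show that each proper ancestor $v$ of $w$ is an ancestor of a gate or satisfies $v\prec^*w$. We use downward induction on $v$. If $v$ is a gate, we are done. Otherwise some path $B$ from a proper ancestor of $v$ to $w$ avoids $v$. Let $A$ be a path with the same endpoints that passes through $v$.

Let $u$ be the last node of $B$ that lies on $A$ before $v$. Let $y$ be the next node of $B$ that lies on $A$. Then $y$ comes after $v$ on $A$, and the two segments from $u$ to $y$ show that $v\prec y$. If $y=w$, we are done. Otherwise the induction hypothesis applies to $y$, and either of its alternatives passes to $v$. ∎

**Proof of Lemma 3.** Put $S=\mathrm{An}(w)\setminus\mathrm{An}(g)$. No node $s\in S$ has a parent in $\mathrm{An}(g)\setminus\{g\}$, because the path from that parent through $s$ to $w$ would avoid $g$.

Hence summing $\prod_{s\in S}K_s$ over the variables in $S\setminus\{w\}$ gives a kernel $H(x_w\mid x_g)$. For $Q=P$, and for $Q=P_{v,a}$ with $v\in\mathrm{An}(g)$, the factorization gives
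$$Q[w]=\sum_bQ[g](b)\,H(\cdot\mid b).$$
Taking $Q=P_{g,b}$ shows that $H(\cdot\mid b)=P_{g,b}[w]$. The lemma follows by linearity. ∎

## Appendix B: Proofs from Section 3

**Proof of Lemma 4.** Part 1 follows from $\nabla_{-t}=-\delta_{-t}*\nabla_t$ and $\nabla_{s+t}=\nabla_s+\delta_s*\nabla_t$.

For part 2, write each factor of $\nu$ as a mixture that equals $\rho*\frac{\delta_0+\delta_t}2$ with probability $\gamma$. The number $J$ of factors that take this component is $\mathrm{Bin}(m,\gamma)$. Given these choices, the sum contains an independent term $t\cdot\mathrm{Bin}(J,1/2)$.

By unimodality, shifting $\mathrm{Bin}(J,1/2)$ by one changes its law in $\ell_1$ by twice its largest atom. This is at most $2/\sqrt{J+1}$. Convolution with a probability measure does not increase $\ell_1$ norms, so
$$\|\nabla_t*\nu\|_1\le2\Big(\mathbb E\frac1{J+1}\Big)^{1/2}\le\frac2{\sqrt{\gamma(m+1)}}.$$

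For part 3, fix a configuration $o$. For a configuration $x$, put $t_w=e_{w,x_w}-e_{w,o_w}$. Telescoping twice gives
$$\delta_{e(x)}=\delta_{e(o)}*\Big(\delta_0+\sum_w\nabla_{t_w}+\sum_{v<w}\delta_{t_1+\dots+t_{v-1}}*\nabla_{t_v}*\nabla_{t_w}\Big).$$
Multiply by $Q(x)-Q'(x)$, sum over $x$, and convolve with any $\nu$ that has $N-1$ factors.

The $\delta_0$ terms cancel. The first-order terms depend only on the marginals, and contribute at most $\frac L{\sqrt N}\sum_w\|Q[w]-Q'[w]\|_1$.

For the second-order terms, split $\nu$ into two convolutions with $m_1$ and $m_2$ factors, where $m_i+1\ge N/2$. This gives $\|\nabla_{t_v}*\nabla_{t_w}*\nu\|_1\le2L^2/N$. There are at most $n^2/2$ pairs, so these terms contribute at most $\frac{L^2n^2}N\|Q-Q'\|_1$.

Finally, $Q^{*N}-Q'^{*N}$ is a telescoping sum of $N$ terms of the form $(Q-Q')*\nu$. ∎

**Proof of Lemma 5.** Let $\mu$ be the distribution of the mixture $\pi^0$ on the noiseless network. It depends on neither $q$ nor $\varepsilon$. No node is noisy with probability at least $2^{-n}$, and adding $\varepsilon\beta$ at most halves the weight of $P$. Hence $Q,Q'\ge2^{-n-1}\mu$. By Lemma 4(2),
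$$\sigma(e(x)-e(y))=O_G(1)\qquad\text{for all }x,y\in\operatorname{supp}\mu.$$

Call $a,b\in C_w$ *linked* if some $x,y\in\operatorname{supp}\mu$ agree on all nodes before $w$ and have $x_w=a$ and $y_w=b$. We claim that links connect $C_w$. At a node without a flag, count every category as unflagged.

By the flip symmetry, each unflagged category occurs in the noiseless network without intervention. An intervention at $w$ preserves the law of the earlier nodes. So every unflagged category is linked to every category in the support of $\pi^0_w$. This connects all unflagged categories at each node, and it proves the claim at $z$ and at nodes without a flag.

At $v_j$, consider the background intervention on $v_{j-1}$, or on $z$ if $j=1$. It triggers $v_j$ with positive probability. By the flip symmetry, it does so together with any prescribed values of the bits of $v_j$. The flag is then a fresh coin, so each flagged category is linked to its unflagged counterpart. This proves the claim.

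Now use downward induction on $w$. If $a,b$ are linked by $x,y$, then
$$e_{w,a}-e_{w,b}=e(x)-e(y)-\sum_{v>w}(e_{v,x_v}-e_{v,y_v}).$$
Lemma 4(1) and the induction hypothesis give $\sigma(e_{w,a}-e_{w,b})=O_G(1)$. Adding along a path of links extends this bound to all pairs $a,b\in C_w$. ∎
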